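\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz-cd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Snowball sampling strategies from one closed walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the results of Oguz-Alper and Zhang on unbiased estimation of motif totals under $T$-wave snowball sampling. All their restricted ancestor sets are handled together, by one inequality and one closed walk of length at most $2T$. Two of their statements tacitly need the distances among the nodes of the motif. We prove them for every connected motif given these distances, remove the proviso for all motifs of order at most four, and show that without it they are false in general. A variant of the sets needs no proviso for any motif.
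\end{abstract}

\section{Introduction}

In \emph{$T$-wave snowball sampling ($T$SBS)} from a finite simple graph $G=(U,A)$, one draws some nodes by a known design and runs $T$ rounds of breadth-first search from them. To weight a subgraph found in this way, one has to know which other starting nodes would have revealed it. Some of these may lie beyond the reach of the search.

Probabilistic snowball sampling goes back to \citet{Goodman1961}. The need to know the alternative routes to a sampled unit appears in \citet{BirnbaumSirken1965}, and \citet{Thompson1990} deals with it in adaptive cluster sampling by using certain units only when they are reached in a prescribed way. \citet{ZhangPatone2017} obtain the inclusion probabilities under $T$SBS; see also \citet{Zhang2021}. \citet{OZ}, henceforth OZ, give three strategies for making such probabilities computable. The strategies and the sets studied below are theirs.

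The targets are \emph{connected induced motifs}, such as edges, stars or cycles. An occurrence $\kappa$ has a node set $M_\kappa$, whose induced subgraph $G(M_\kappa)$ is connected, and a value $y_\kappa$ that is seen when $\kappa$ is. For a collection $\Omega$ of occurrences we wish to estimate
\[
\theta=\sum_{\kappa\in\Omega}y_\kappa .
\]

The central result of OZ is the construction, in their Corollary 1 and Lemmas 3 and 4, of a set of starting nodes that can be recovered from any one of its members. Their proof, the only one we know, assembles the set in three stages. It distinguishes whether one part is empty, compares two parts by a calculation with integer parts that depends on the parity of the motif's diameter, and adds the last part by a further count of waves.

We use a single observation instead. For every node of the set, the distances to the nearest and the farthest node of the motif add up to at most $T$. Consequently the paths that certify one member lie on closed walks of length at most $2T$ through any other, and $T$ waves reveal all such walks. This last fact is standard. \citet[Section 2]{CarmesinFrenkel2023} define balls in graphs by closed walks, and \citet[Lemma 4.2]{Carmesin2020} places a shortest path inside a ball by completing it to a short closed walk.

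Section \ref{sec:theory} covers all the lemmas of OZ and their corollary, without assuming any of them. Section \ref{sec:node} concerns node totals. Section \ref{sec:motif} shows that one qualification of their Lemmas 3 and 4 is unavoidable, although it affects none of the motifs in their numerical study. Section \ref{sec:final} concludes, and Appendix \ref{proofs} holds the proofs.

\section{Theory} \label{sec:theory}

Let $s_0\subseteq U$ be the initial sample and $T\geq1$. As in OZ, an edge is observed from either end, so directions, if any, are ignored in paths and in the geodesic distance $\varphi_{ij}$. The \emph{seeds} are the nodes within distance $T-1$ of $s_0$. The sample graph $G_s=(U_s,A_s)$ consists of the seeds, all the edges at them, and the ends of these edges. A superscript $s$ marks a distance computed in $G_s$, taken to be infinite for nodes outside $U_s$. Since $G_s$ is a subgraph of $G$,
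\begin{equation} \label{eq:mono}
\varphi^s_{ij}\geq\varphi_{ij}.
\end{equation}

A motif of order one is \emph{observed} when its node is in $U_s$. A larger motif is observed when each pair of distinct nodes in it contains a seed, so that all its edges and non-edges are known. Let $\beta_\kappa$ be the set of \emph{ancestors} of $\kappa$, the nodes $i$ such that $s_0=\{i\}$, and hence any $s_0$ containing $i$, reveals $\kappa$.

Fix sets $\beta^*_\kappa\subseteq\beta_\kappa$, let $I_\kappa$ indicate that $s_0$ meets $\beta^*_\kappa$, and suppose $\pi_{(\kappa)}=E(I_\kappa)>0$ for all $\kappa\in\Omega$. Put $\pi_{(\kappa\ell)}=E(I_\kappa I_\ell)$. By linearity, the estimator $\hat\theta=\sum_{\kappa\in\Omega}I_\kappa y_\kappa/\pi_{(\kappa)}$ of \citet{HT1952} satisfies
\begin{equation} \label{eq:HT}
E(\hat\theta)=\theta,\qquad
V(\hat\theta)=\sum_{\kappa,\ell\in\Omega}\Big(\frac{\pi_{(\kappa\ell)}}{\pi_{(\kappa)}\pi_{(\ell)}}-1\Big)y_\kappa y_\ell .
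\end{equation}
An unobserved motif has $I_\kappa=0$. What needs proof is that the terms of the observed motifs can be evaluated. OZ propose three ways to arrange this.

\paragraph{I} Use all the ancestors, and find them by additional waves.

\paragraph{II} Use a \emph{restricted} set $\beta^*_\kappa\subseteq\beta_\kappa$. This means that from each sample in which $\kappa$ is observed one can compute a set $\hat\beta_\kappa$ such that
\begin{equation} \label{eq:restricted}
\hat\beta_\kappa\subseteq\beta^*_\kappa,\quad\text{with equality whenever } s_0\cap\beta^*_\kappa\neq\emptyset .
\end{equation}
Then $I_\kappa=1$ exactly when $s_0$ meets $\hat\beta_\kappa$, and in that event $\beta^*_\kappa$ and $\pi_{(\kappa)}$ are known.

\paragraph{III} Use ancestors that can be verified in a realised sample graph, and hold this choice fixed over repeated sampling.

\subsection{Strategy-I}

From now on fix $\kappa$, write $M=M_\kappa$, and let $\varepsilon=1$ if $|M|>1$ and $\varepsilon=0$ otherwise. For a node $j$, list the distances $\varphi_{ju}$, $u\in M$, with repetitions, and denote by
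\[
\varphi_j\leq\mu_j\leq\lambda_j
\]
the smallest, the second largest and the largest entry. If $|M|=1$, all three denote the only entry. Let $d_j$ be the number of waves needed to observe $\kappa$ from $j$, so that $\beta_\kappa=\{j:d_j\leq T\}$.

\begin{lemma} \label{lem:d}
We have $d_j=\mu_j+\varepsilon$. This equals $\lambda_j$ if the farthest node of $M$ from $j$ is unique, and $\lambda_j+1$ otherwise.
\end{lemma}

\begin{lemma} \label{lem:I}
If $\kappa$ is observed by $T$SBS, then $T-\varepsilon$ additional waves determine $\beta_\kappa$.
\end{lemma}

These give Lemmas 1 and 2 of OZ.

\subsection{Strategy-II}

Let $\varphi_\kappa=\max_{u,v\in M}\varphi_{uv}$ be the diameter of the motif in $G$. Fix a set $K\subseteq M\cap\beta_\kappa$ and a number $\delta\geq\varphi_\kappa$, and put
\begin{align*}
B_1&=\{j\in U:2d_j\leq T+\varepsilon\}, & B_2&=K,\\
B_3&=\{j\notin M:2\varphi_j+\delta\leq T\}, & B_4&=\{j\in U:2\lambda_j\leq T\}.
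\end{align*}
OZ take $K=M\cap\beta_\kappa$ and $\delta=\varphi_\kappa$. They write the conditions for $B_1$ and $B_3$ in the equivalent forms $d_j\leq\lfloor(T+\varepsilon)/2\rfloor$ and $\varphi_j\leq\max(0,\lfloor(T-\varphi_\kappa)/2\rfloor)$. Their Corollary 1 concerns $B_1$, their Lemma 3 concerns $B_1\cup B_2\cup B_3$, and their Lemma 4 adds $B_4$ for even $T$. One lemma serves for all three.

\begin{lemma} \label{lem:walk}
Suppose $\varphi_i+\lambda_i\leq T$ for some $i\in s_0$. If $j\in U$ and $u\in M$ satisfy $\varphi_{ju}+\lambda_j\leq T$, then $\varphi^s_{ju}=\varphi_{ju}$.
\end{lemma}

\begin{theorem} \label{thm:main}
For any connected induced motif and any $T\geq1$, let $\beta^*_\kappa$ be the union of any of the sets $B_1,\dots,B_4$. Let $\hat\beta_\kappa$ be the same union with $d_j,\varphi_j,\lambda_j$ computed in $G_s$. Then $\beta^*_\kappa\subseteq\beta_\kappa$ and \eqref{eq:restricted} holds. Thus, given $K$ and $\delta$, the set $\beta^*_\kappa$ is restricted.
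\end{theorem}

In particular, each set of OZ consists of ancestors and is observed in full from any of its members. Recognising $B_1$ and $B_4$ takes only the sample. Recognising $B_2$ and $B_3$ takes $K$ and $\delta$, which for the choice of OZ are determined by the population distances among the nodes of $M$. We return to that choice in Section \ref{sec:motif}. The following choice is always available.

\begin{corollary} \label{cor:internal}
Let $\delta$ be the diameter of $G(M)$, and let $K$ be the ancestor set of $\kappa$ in the graph $G(M)$. Then every union of the sets $B_1,\dots,B_4$ is restricted, with no information beyond the sample.
\end{corollary}

\subsection{Strategy-III}

For an observed $\kappa$, say that a node is \emph{verified} if it is an ancestor in every population graph that yields the same observations from $s_0$. Let $\beta_{\kappa|s}$ be the set of verified nodes. The next statement is Lemma 5 of OZ.

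\begin{lemma} \label{lem:III}
We have $\beta_{\kappa|s}=\{j\in U_s:d^s_j\leq T\}$.
\end{lemma}

Once the sets $\beta^*_\kappa\subseteq\beta_{\kappa|s}$ have been fixed, \eqref{eq:HT} holds conditionally on them for an independently drawn initial sample. As the conditional mean is always $\theta$, the unconditional variance is the mean of the conditional variances.

\section{SBS for population totals} \label{sec:node}

For a single node $M=\{v\}$, the four quantities $\varphi_j,\mu_j,\lambda_j,d_j$ all equal $\varphi_{jv}$. Strategy-I then uses the nodes within distance $T$ of $v$, Strategy-II those within distance $T/2$, and Strategy-III those within distance $T$ in the sample graph.

This case shows why the sets of Strategy-III must be held fixed. Let $G$ be a path on three nodes with middle node $v$, let $T=1$ and $y_v=1$, and draw one initial node uniformly. An end node verifies two ancestors of $v$, and $v$ itself verifies three. If the set were chosen anew from the sample used for estimation, the term for $v$ would have mean $\frac13(\frac32+1+\frac32)=\frac43$.

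\section{SBS for lower-order subgraphs} \label{sec:motif}

Now let $K=M\cap\beta_\kappa$ and $\delta=\varphi_\kappa$, as in OZ. A shortest path between two nodes of $M$ may leave $M$, so observing $G(M)$ need not reveal $K$ and $\delta$. In many cases this does no harm.

\begin{corollary} \label{cor:OZ}
The sets of OZ satisfy \eqref{eq:restricted} with everything, including $K$ and $\delta$, computed in $G_s$, under any one of these conditions:
\begin{itemize}
\item[(a)] distances in $G(M)$ agree with those in $G$, as they do whenever $G(M)$ has diameter at most two;
\item[(b)] $T\geq2\varphi_\kappa$;
\item[(c)] $T\leq2$ or $|M|\leq4$.
\end{itemize}
\end{corollary}

This covers all cliques, all stars and every motif for which OZ report results. The next statement shows that neither bound in (c) can be raised.

\begin{proposition} \label{prop:counter}
For every $T\geq3$ there are a graph, a connected induced motif of order $2T-1$ and nodes $i,j\in M\cap\beta_\kappa$, such that $j$ is not verified when $s_0=\{i\}$.
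\end{proposition}

\begin{figure}[ht]
\centering
\begin{tikzcd}[row sep=small]
 & & c_1 \arrow[r, dash] & j \arrow[dd, dash, dashed] \\
i \arrow[r, dash] & c_0 \arrow[ur, dash] \arrow[dr, dash] & & \\
 & & c_4 \arrow[r, dash] & w
\end{tikzcd}
\caption{The case $T=3$, where $M$ contains every node except $w$. The dashed edge decides whether $j$ is an ancestor, and three waves from $i$ do not reveal it.} \label{fig:counter}
\end{figure}

Both $i$ and $j$ belong to the sets in Lemmas 3 and 4 of OZ; see Figure \ref{fig:counter}. Those lemmas are therefore false if read as asserting identification from the sample alone for all connected motifs. By Theorem \ref{thm:main}, unknown distances within $M$ are the only obstruction.

\section{Final remarks} \label{sec:final}

The argument also gives larger restricted sets. Let $e_v$ be the greatest distance from $v$ within $G(M)$. In Corollary \ref{cor:internal} one may replace $B_3$ by
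\[
\{j\notin M: 2\varphi_{jv}+e_v\leq T\text{ for some }v\in M\}.
\]
Indeed $\lambda_j\leq\varphi_{jv}+e_v$, so the proof of Theorem \ref{thm:main} applies with $x_j=\varphi_{jv}$. For a 2-star under 3SBS this admits a node adjacent to the centre but to neither leaf, which the set of OZ omits. A larger set need not give a smaller variance, and we have not studied efficiency. Nor have we treated motifs that are revealed only by several initial nodes jointly, a problem that OZ leave open.

\appendix
\section{Appendix: Proofs} \label{proofs}

\noindent Lemma \ref{lem:d}.
\begin{proof}
The claims are clear if $|M|=1$ or if $M$ cannot be reached from $j$. Otherwise, $t$ waves reveal $\kappa$ iff at most one node of $M$ is not a seed, that is, iff $\mu_j\leq t-1$. If the farthest node is not unique, then $\mu_j=\lambda_j$. If it is unique, it has a neighbour in $M$, so $\mu_j=\lambda_j-1$.
\end{proof}

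\noindent Lemma \ref{lem:I}.
\begin{proof}
As $M\subseteq U_s$, the additional waves reveal every path of length at most $T-\varepsilon$ starting in $M$. These paths determine $\beta_\kappa=\{j:\mu_j\leq T-\varepsilon\}$.
\end{proof}

\noindent Lemma \ref{lem:walk}.
\begin{proof}
Let $v$ be a node of $M$ nearest to $i$. Shortest paths $i\to v\to j\to u\to i$ form a closed walk of length at most
\[
\varphi_i+\lambda_j+\varphi_{ju}+\lambda_i\leq2T .
\]
Each of its edges has an end within $T-1$ steps of $i$, in one direction or the other, and that end is a seed. So the walk, including its path from $j$ to $u$, lies in $G_s$.
\end{proof}

\noindent Theorem \ref{thm:main}.
\begin{proof}
Lemma \ref{lem:d} and the triangle inequality $\lambda_j\leq\varphi_j+\delta$ give
\begin{align*}
\mu_j+\lambda_j&\leq2d_j-\varepsilon\leq T \quad\text{on } B_1, &
\varphi_j+\lambda_j&=\lambda_j\leq d_j\leq T \quad\text{on } B_2,\\
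\varphi_j+\lambda_j&\leq2\varphi_j+\delta\leq T \quad\text{on } B_3, &
\lambda_j+\lambda_j&\leq T \quad\text{on } B_4.
\end{align*}
So every member of the four sets has $\varphi_j+\lambda_j\leq T$. Every member is also an ancestor: on $B_2$ by definition, on $B_3$ because $d_j\leq1+\lambda_j\leq\varphi_j+\lambda_j$, and on $B_1\cup B_4$ because $d_j=\mu_j+\varepsilon\leq\mu_j+\lambda_j$.

The sets $B_1,B_3,B_4$ are defined by upper bounds on $x_j=\mu_j,\varphi_j,\lambda_j$ respectively, so \eqref{eq:mono} gives $\hat\beta_\kappa\subseteq\beta^*_\kappa$. By the display, their members satisfy $x_j+\lambda_j\leq T$. If $s_0$ meets $\beta^*_\kappa$, Lemma \ref{lem:walk} therefore shows that, for any such member $j$, all distances $\varphi_{ju}\leq x_j$ with $u\in M$ are the same in $G_s$. Hence $x^s_j=x_j$, no member is lost, and $\hat\beta_\kappa=\beta^*_\kappa$.
\end{proof}

\noindent Corollary \ref{cor:internal}.
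\begin{proof}
Distances in $G(M)$ are at least those in $G$, so $K\subseteq M\cap\beta_\kappa$ and $\delta\geq\varphi_\kappa$. Both are known once $\kappa$ is observed, and Theorem \ref{thm:main} applies.
\end{proof}

\noindent Lemma \ref{lem:III}.
\begin{proof}
Every graph yielding the same observations contains $G_s$, and so has $d_j\leq d^s_j$ by Lemma \ref{lem:d}. Equality holds in $(U,A_s)$, which yields the same observations because it retains all edges at the seeds.
\end{proof}

\noindent Corollary \ref{cor:OZ}.
\begin{proof}
Computing in $G_s$ can only shrink $K$ and increase $\delta$, so the inclusion in \eqref{eq:restricted} persists. Suppose $s_0$ meets $\beta^*_\kappa$. Under (a), the distances within $M$ are the same in $G_s$ as in $G$, because $G(M)\subseteq G_s$. Under (b), this follows from Lemma \ref{lem:walk}, since $\varphi_{ju}+\lambda_j\leq2\varphi_\kappa$ for $j,u\in M$. Either way $K$ and $\delta$ are computed correctly.

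If (c) holds but (a) and (b) fail, then $\varphi_\kappa\geq2$, and either $T\leq2$, or $G(M)$ is a four-node path with $\varphi_\kappa=2$ and $T=3$. So $B_3$ is empty for both values of $\delta$. If $T\leq2$, then $K=\{j\in M:\mu_j\leq T-1\}$ depends only on adjacency within $M$. For the path with $T=3$, we have $K=M$ in both graphs.
\end{proof}

\noindent Proposition \ref{prop:counter}.
\begin{proof}
Let $G$ be a cycle $c_0,c_1,\dots,c_{2T-2}$ with one further node $i$, adjacent only to $c_0$. Put $j=c_{T-1}$, $w=c_T$ and $M=U\setminus\{w\}$. From $s_0=\{i\}$, all nodes except $j$ and $w$ are seeds. Thus $i$ is an ancestor and $G_s$ is $G$ without the edge $jw$. In $G$, the whole cycle is within distance $T-1$ of $j$, so $j$ is an ancestor too. In $G_s$, the nodes $i$ and $c_{T+1}$ of $M$ are at distances $T$ and $2T-3\geq T$ from $j$. Hence $d^s_j>T$, and $j$ is not verified by Lemma \ref{lem:III}.
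\end{proof}

\end{document}
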